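# Seventy-Nine Maximal Tractable Classes of Interval Relations with Metric Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Drakengren and Jonsson found eight subalgebras of Allen's interval algebra that remain tractable when Horn disjunctive linear relations are imposed on starting points (four algebras) or on ending points (the other four). This paper classifies all sets of qualitative interval relations in this respect, with no bound on arity and no assumption about which relations are present. For metric constraints on starting points we define 79 classes, none contained in another. Satisfiability for a finite set of relations is polynomial if the set lies in one of these classes, and NP-complete otherwise. Unless P = NP, they are therefore exactly the maximal tractable classes for the metric problem. Their mirror images give the answer for ending points.

## 1. Introduction

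Temporal information is often partly qualitative and partly numerical. One may know that two actions cannot overlap, and also that their starting times obey certain linear inequalities. Allen's (1983) interval algebra expresses information of the first kind, and Horn disjunctive linear relations (Horn DLRs; Jonsson and Bäckström, 1998; Koubarakis, 2001) express the second. Horn DLRs subsume the ORD-Horn algebra of Nebel and Bürckert (1995). Drakengren and Jonsson (1997) proved that four further algebras, $S(\succ)$, $S(\mathsf d)$, $S(\mathsf o^\smile)$ and $S^*$, can be combined in polynomial time with Horn DLRs on starting points, and their mirror images with Horn DLRs on ending points.

Binary relations have since become well understood. Krokhin, Jeavons and Jonsson (2003) showed that Allen's algebra has eighteen maximal tractable subalgebras, and the binary case of our problem can be settled by inspecting their list. There are also classifications with constraints on lengths (Krokhin et al., 2004) and with qualitative constraints between points and intervals (Jonsson and Krokhin, 2004).

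For higher arities, Bodirsky and Kára (2010) classified qualitative relations between points, and Bodirsky, Jonsson and von Oertzen (2012) classified the semilinear extensions of linear programming. The latter result applies when *every* endpoint may be constrained metrically, and it leaves only Horn DLRs. Closest to our work, Bodirsky, Jonsson, Martin, Mottet and Semanišinová (2024) classified the qualitative problem for interval relations of any arity, assuming that Allen's basic relations are present. This assumption excludes the eight algebras above. Bodirsky and Grzywaczyk (2026) study a related qualitative setting, consisting of finitely many copies of the rational order.

Here we classify the metric problem of Drakengren and Jonsson for every finite set of qualitative interval relations (Theorem 4.4). First, we give polynomial-time algorithms for 79 explicit classes. Each of the four algebras named above is the binary part of one of them. Second, we prove that every finite set not contained in one of these classes gives an NP-complete problem, even if the metric constraints contain no disjunctions.

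Sections 2 and 3 introduce the relations and the problem. Section 4 presents the classes and the algorithm, and Section 5 proves the algorithm correct. Sections 6 and 7 show that the list is complete, and Section 8 that each class is maximal. A discussion and conclusions follow.

## 2. Interval Relations of Arbitrary Arity

An interval is a pair $X=(X^-,X^+)$ of rationals with $X^-<X^+$, called its *start* and *end*. Nothing is lost by working over $\mathbb Q$, since a Boolean combination of rational linear relations with a real solution has a rational one. For a tuple $t$ of intervals, $t^-$ and $t^+$ are the vectors of starts and ends. We use the usual symbols $\prec,\mathsf m,\mathsf o,\mathsf d,\mathsf s,\mathsf f,\equiv$ for *before, meets, overlaps, during, starts, finishes* and *equals*, with $\succ$ and $\smile$ for converses.

**Definition 2.1 (Order type, point relation, interval relation)**
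The *order type* of a vector is the weak order that its entries induce on its positions. The order type of a tuple of intervals is that of the vector of all its endpoints. To *move* a vector or tuple is to replace it by one of the same order type.

A *point relation* is a union of order types of vectors of a fixed length, and an *interval relation* is a union of order types of tuples of intervals of a fixed length. For an interval relation $R$, put $R^-=\{t^-\mid t\in R\}$. A *fibre* of a vector $s$ is a maximal set of positions on which $s$ is constant. The fibres of a tuple $t$ are those of $t^-$. □

The binary interval relations are the 8192 relations of Allen's algebra.

We write $\mathrm{lex}(x,y,\dots)$ for any vector whose entries are ordered as the lists $(x_i,y_i,\dots)$ are ordered lexicographically. Other operations are specified by lexicographic keys in the same way, and are applied to vectors entrywise.

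**Definition 2.2 (The eight operations)**
Besides $\min$, consider the operations on $\mathbb Q$ with the following keys.

- $\mathrm{mi}(x,y)$ has key $(\min(x,y),c)$, where $c=0,1,2$ according as $x=y$, $x>y$, $x<y$.
- $\mathrm{mx}(x,y)$ has key $(\min(x,y),c)$, where $c=0$ if $x\ne y$ and $c=1$ otherwise.
- $\mathrm{ll}(x,y)$ has key $(0,x,y)$ if $x\le0$, and $(1,y,x)$ otherwise.
- $\mathrm{pp}(x,y)$ has key $(0,x)$ if $x\le0$, and $(1,y)$ otherwise.

The *dual* of $q$ is $-q(-x,-y)$. The *eight operations* are min, mi, mx, ll and their duals. □

A *primitive positive* definition uses only conjunction, equality and existential quantification. For a set $\Delta$ of point relations, $\mathrm{CSP}(\Delta)$ is the satisfiability problem for conjunctions of constraints from $\Delta$. We call $\Delta$ *ordered* if it contains $<$, and *symmetric* if all permutations of $\mathbb Q$ preserve it.

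**Proposition 2.3** Let $\Delta$ be a set of point relations.

1. If $\Delta$ is finite and preserved by one of the eight operations, then $\mathrm{CSP}(\Delta)$ is polynomial.
2. Let $\Delta$ be closed under primitive positive definitions. Then some finite subset has an NP-hard CSP, or a constant operation preserves $\Delta$, or one of the eight operations preserves $\Delta$ and $\Delta$ is ordered or symmetric.
3. Preservation by min, mi or mx implies preservation by pp. Preservation by ll implies preservation by lex. Preservation by pp and lex implies preservation by ll. The dual statements hold, lex being its own dual.

**Proof:** See Bodirsky and Kára (2010), in particular Theorems 20 and 50. Part 2 uses the NP-hardness of the betweenness, cyclic order and separation relations, also given there. □

The *lowest set* of $x$ on a set $W$ of positions consists of those $i\in W$ at which $x$ attains its minimum over $W$. The following observation underlies several algorithms of Bodirsky and Kára.

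**Lemma 2.4** Let pp preserve the point relation $T$. Suppose that, for every value $c$ of $z$, the set $\{i\mid z_i=c\}$ is the lowest set on $\{i\mid z_i\ge c\}$ of some member of $T$. Then $z\in T$.

**Proof:** Suppose that the first $k$ levels of $x\in T$ are those of $z$. Move $x$ so that exactly these levels are nonpositive, and let $y\in T$ witness the hypothesis for the next level. Then the first $k+1$ levels of $\mathrm{pp}(x,y)$ are those of $z$. □

## 3. Qualitative and Metric Time

**Definition 3.1 ($M_s$-ISAT($\Gamma$))**
A *Horn DLR* is a disjunction of linear relations with rational coefficients, using $<,\le,=,\ne$, in which at most one disjunct is not a disequality.

Let $\Gamma$ be a finite set of interval relations. An instance $\langle V,E,H\rangle$ of $M_s$-ISAT($\Gamma$) consists of interval variables $V$, constraints $E$ that apply relations of $\Gamma$ to tuples of variables, and Horn DLRs $H$ over $\{v^-\mid v\in V\}$. The question is whether it has a *model*, that is, an assignment of intervals satisfying $E$ and $H$. A class of relations is *tractable* if this problem is polynomial for each of its finite subsets. Using ends in $H$ instead of starts gives $M_e$-ISAT($\Gamma$). □

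A model of a set of Horn DLRs is *generic* if it gives two variables the same value only when every model does.

**Proposition 3.2** Satisfiability of Horn DLRs is polynomial. A satisfiable set has a generic model, and the order type of one can be found in polynomial time.

**Proof:** For the first claim, see Jonsson and Bäckström (1998). By Theorem 5.9 of Drakengren and Jonsson (1997), the disequalities between variables that are separately consistent with the set are jointly consistent with it. Add them all, and then orient them one at a time while retaining satisfiability. □

It follows that $M_s$-ISAT($\Gamma$) is in NP: guess the order type of a model, check $E$, and test $H$ together with the guessed order of the starts.

**Definition 3.3 (ORD-Horn, blend)**
A point relation is *ORD-Horn* if it is defined by a conjunction of clauses, each a disjunction of disequalities $x_i\ne x_j$ and at most one inequality $x_i\le x_j$. A vector $z$ is a *blend* of $x$ and $y$ if, for all $i,j$,

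- $z_i=z_j$ iff $x_i=x_j$ and $y_i=y_j$;
- $x_i\le x_j$ and $y_i\le y_j$ imply $z_i\le z_j$. □

Note that $y$ is a blend of $x$ and $y$ whenever $x$ satisfies all equalities that $y$ does. The next two lemmas adapt to point relations the convexity criterion of Bodirsky et al. (2012).

**Lemma 3.4** For a point relation $T$, the following are equivalent: (i) $T$ is ORD-Horn; (ii) $T$ is closed under blends; (iii) every segment joining two members of $T$ has only finitely many points outside $T$.

**Proof:** Blends preserve each ORD-Horn clause, and all but finitely many points of a segment are blends of its extremities. It remains to derive (i) from (iii).

Given $z\notin T$, we find an ORD-Horn clause that holds on $T$ and fails at $z$. Let $L$ be the subspace defined by the equalities $x_i=x_j$ true at $z$, and let $C$ be the topological closure of $T\cap L$. By (iii), $C$ is convex. The order type of $z$ is open in $L$, so $z\notin C$. If $C$ is empty, take the clause $x\notin L$.

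Otherwise $C$ is a cone containing the constant vectors and the indicator vectors of all upper level sets of its members. The sets whose indicators lie in $C$ are closed under union and intersection, since these are upper level sets of the sum of two indicators.

Suppose that $z$ satisfies every inequality $x_i\le x_j$ valid on $C$, and let $U$ be an upper level set of $z$. For $i\in U$ and $j\notin U$, one of the sets just described contains $i$ but not $j$. Intersecting over $j$ and taking the union over $i$ puts the indicator of $U$ in $C$. But $z$ is a constant vector plus a positive combination of such indicators, so $z\in C$, a contradiction. Hence some clause $x\notin L\vee x_i\le x_j$ is as required. □

**Lemma 3.5** If $R^-$ is not ORD-Horn, then $M_s$-ISAT($\{R\}$) is NP-hard, even without disjunctions in $H$.

**Proof:** Take a segment violating Lemma 3.4(iii). It meets $R^-$ in finitely many intervals with rational endpoints. We can therefore parametrise its line affinely by $v$ so that $R^-$ contains no point with $0<v<1$, but contains points with $v\in[-\frac1{10},0]$ and with $v\in[1,\frac{11}{10}]$.

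Using starts of fresh intervals as numerical variables, one $R$-constraint and linear relations confine $v$ to these two ranges. Read them as false and true, and represent negation by $1-v$. A clause with three literals is true iff the sum of their values is at least $\frac12$. This reduces 3-SAT to the problem. □

## 4. Tractable Classes

Drakengren and Jonsson obtain models by keeping the starts and putting the ends in a standard position. We need seventeen ways of doing this.

**Definition 4.1 (Normaliser, normal tuple)**
A *normaliser* $\nu$ replaces each interval $(a,b)$ of a tuple by the interval with start $a$ and with the end given in Table 1. The signs $\rho,\sigma\in\{-1,1\}$ are part of $\nu$, the number $\varepsilon>0$ is sufficiently small for the tuple, and $\Omega=1/\varepsilon$. A tuple $t$ is *normal* if $\nu(t)$ has the order type of $t$. □

| Kind | New end | Number |
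|---|---|---|
| attached | $b$; $\quad b+\rho\varepsilon$; $\quad b+\rho\varepsilon+\sigma\varepsilon^2a$ | 7 |
| collapsing | $a+\varepsilon$; $\quad\Omega$; $\quad\Omega+\sigma a$ | 4 |
| shifting | $\Omega+b$ | 1 |
| stacking | $a+\varepsilon+\varepsilon^2b$; $\quad\Omega+\sigma a+\varepsilon b$ | 3 |
| tilting | $\Omega+b+\sigma\varepsilon a$ | 2 |

Table 1: The seventeen normalisers.

The order type of $\nu(t)$ depends only on that of $t$, and $\nu(t)$ is normal. The shifting, stacking and tilting normalisers are called *detached*. They disregard comparisons between starts and ends, so the two can be described separately.

**Definition 4.2 (Admissible pair, $\widehat R$, linked positions)**
Let $\nu$ be detached. For vectors $s,x$, let $[s,x]$ be the result of applying $\nu$ to the intervals $(s_i,x_i+c)$, with $c$ large. If $\nu$ is tilting, the pair $(s,x)$ is *admissible* when $x_i=x_j$ implies $s_i=s_j$. Otherwise every pair is admissible. Put
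$$\widehat R=\{(s,x)\text{ admissible}\mid [s,x]\in R\},\qquad R_s=\{x\mid(s,x)\in\widehat R\}.$$
If $\nu$ is stacking, two positions of $(s,x)$ are *linked* when they lie in one fibre of $s$. Otherwise all positions are linked. □

Membership in $\widehat R$ depends only on the order type of $s$ and the comparisons in $x$ between linked positions. If $t\in R$ is normal, then $(t^-,t^+)\in\widehat R$.

**Definition 4.3 (The 79 classes)**
For $\nu$ attached, $\mathcal K(\nu)$ consists of the interval relations $R$ that are preserved by $\nu$ and whose normal tuples, read as vectors of endpoints, form an ORD-Horn relation.

For $\nu$ collapsing, $\mathcal K(\nu)$ consists of those $R$ that are preserved by $\nu$ and for which $R^-$ is ORD-Horn.

For $\nu$ detached and $q,\tau$ as in Table 2, $\mathcal K(\nu,q,\tau)$ consists of those $R$ that satisfy the following.

- **(K1)** $\nu$ preserves $R$.
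- **(K2)** If $(s,x),(s',y)\in\widehat R$ and $r$ is a blend of $s$ and $s'$, then $(r,\tau(x,r,y))\in\widehat R$.
- **(K3)** If $x,y\in R_s$, then $q(x,y)\in R_s$. For $\nu$ tilting, this is required only when $x_i\ne y_j$ for all $i,j$ with $s_i\ne s_j$. □

| $\nu$ | $q$ | $\tau(x,r,y)$ | Number |
|---|---|---|---|
| shifting or stacking | min, mi, mx or their duals | $x$ | $4\cdot6$ |
| shifting or stacking | ll or its dual | $\mathrm{lex}(x,y)$ | $4\cdot2$ |
| tilting | min, mi, mx or their duals | $\mathrm{lex}(x,\pm r)$ | $2\cdot6\cdot2$ |
| tilting | ll or its dual | $\mathrm{lex}(x,y)$ or $\mathrm{lex}(x,\pm r,y)$ | $2\cdot2\cdot3$ |

Table 2: The 68 classes with a detached normaliser. The sign in $\tau$ is fixed for each class and is independent of the sign in $\nu$.

Membership in a class is decidable, since only finitely many order types need to be examined.

**Theorem 4.4** Let $\Gamma$ be a finite set of interval relations. If $\Gamma$ is contained in one of the 79 classes, then $M_s$-ISAT($\Gamma$) is polynomial. Otherwise it is NP-complete, even without disjunctions in $H$. None of the classes contains another, so if P $\ne$ NP they are exactly the maximal tractable classes. The same statements hold for $M_e$-ISAT and the classes obtained by reversing time.

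The proof occupies Sections 5 to 8. Reversal of time exchanges the two problems, so we consider only $M_s$-ISAT. First we locate the earlier algebras.

**Proposition 4.5** The algebras $S(\succ)$, $S(\mathsf o^\smile)$ and $S(\mathsf d)$ are the binary parts of the three stacking classes with $q=\mathrm{ll}$. The algebra $S^*$ is the binary part of the collapsing class with new end $\Omega$.

**Proof:** The stacking normalisers fix $\equiv$, $\mathsf s$ and $\mathsf s^\smile$, and send every pair with $X^->Y^-$ to $\succ$, $\mathsf o^\smile$ and $\mathsf d$, respectively. The normaliser with new end $\Omega$ sends such pairs to $\mathsf f$, and pairs with equal starts to $\equiv$. Definitions 4.1 and 4.2 of Drakengren and Jonsson (1997) list exactly the binary relations preserved by these maps. The other conditions hold because every binary point relation is closed under blends, including those given by lex and ll. □

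**Example 4.6** The class that extends $S(\succ)$ in Proposition 4.5 contains sequentiality, $(\prec\ \succ)$. It also contains "if $X$ and $Y$ start together, then $U$ is before $W$" and "$X,Y,Z$ start together, and $X$ outlasts at least one of the other two". □

The following algorithm handles the detached classes. It maintains an equivalence relation $\approx$ between variables whose ends are known to be equal. For a current constraint $\widehat R$ and the restriction of $s$ to its variables, put
$$R^\circ=\{x\in R_s\mid x_i=x_j\text{ iff }i\approx j\},\qquad R^\sharp=\{x\mid \mathrm{lex}(x,y)\in R^\circ\text{ for all }y\in R^\circ\},$$
where positions are compared through their variables.

**Algorithm 4.7** ($M_s$-ISAT($\Gamma$) for $\Gamma\subseteq\mathcal K(\nu,q,\tau)$)

**input** Instance $\langle V,E,H\rangle$

1. Replace each constraint relation $R$ by $\widehat R$, and let $\approx$ be equality on $V$.
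2. Let $H'$ be $H$ together with the projections of the constraints onto their start vectors.
3. If $H'$ is unsatisfiable, **reject**. Otherwise let $s$ be a generic model of $H'$.
4. If $q$ is neither ll nor its dual, **accept** if the constraints $R_s$ are jointly satisfiable, and **reject** if not.
5. From each constraint, delete the pairs $(s',x)$ in which $s'$ violates an equality of $s$ or $x$ violates an equality of $\approx$.
6. Join in $\approx$ any two variables whose ends are equal throughout some constraint.
7. If line 5 or 6 changed anything, go to line 2.
8. Let $J$ be the conjunction of the constraints $R^\sharp$. If $J$ is unsatisfiable, **reject**.
9. Join in $\approx$ any two variables that are equal in all solutions of $J$.
10. If line 9 changed $\approx$, go to line 2. Otherwise **accept**. □

Only the order type of $s$ is used. The choice of generic starts comes from Drakengren and Jonsson, and the exchange of equalities between solvers from Nelson and Oppen (1979).

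## 5. Correctness of the Algorithm

A normaliser leaves the numerical values of the starts unchanged. If it preserves $\Gamma$, it therefore maps models to models.

**Lemma 5.1** The attached and collapsing classes are tractable.

**Proof:** For $\nu$ attached, restrict every constraint to its normal tuples. This preserves satisfiability and turns the instance, with the conditions $v^-<v^+$, into a set of Horn DLRs.

For $\nu$ collapsing, test $H$ together with the constraints $R^-$. If these have a model, choose any ends and apply $\nu$. The order type of the result depends only on the starts, so every constraint is satisfied. □

Now let $\nu$ be detached. A *solution* is a pair $(s',x)$ indexed by $V$ such that $s'$ satisfies $H$ and the pair satisfies every constraint $\widehat R$. A model $t$ gives the solution $(\nu(t)^-,\nu(t)^+)$, and a solution $(s',x)$ gives the model $[s',x]$.

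Imposing equalities on starts or on ends preserves (K2) and (K3). In the tilting case this uses the fact that equal ends in an admissible pair have equal starts. By (K2) and Lemma 3.4, $H'$ is thus always a set of Horn DLRs. The starts of every solution satisfy $H'$, and hence all equalities of $s$.

By negating all end vectors if necessary, we may assume that $q$ is min, mi, mx or ll.

**Lemma 5.2** For $q\in\{\min,\mathrm{mi},\mathrm{mx}\}$, Algorithm 4.7 is correct and can be run in polynomial time.

**Proof:** Acceptance exhibits a solution. Conversely, let $(s',x)$ be a solution. Each constraint has a member with starts $s$, and $s$ is a blend of $s'$ and $s$. Since $\tau$ does not depend on $y$, (K2) shows that a single vector, $x$ or $\mathrm{lex}(x,\pm s)$, satisfies all the constraints $R_s$.

It remains to perform line 4. If $\nu$ is not tilting, use (K3) and Proposition 2.3(1). If it is, we adapt the free-set algorithm of Bodirsky and Kára.

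Each $R_s$ is preserved by pp. To see this, move the nonpositive entries of $x$ below all entries of $y$ and the others above them, and apply (K3).

For $W\subseteq V$, call a nonempty $S\subseteq W$ *free* if it lies in one fibre of $s$ and, in each constraint, the positions occupied by $S$ form either the empty set or the lowest set on $W$ of a member of $R_s$. If $x$ satisfies all the constraints, then every nonempty $W$ has a free subset. Indeed, intersect the lowest set of $x$ on $W$ with a fibre that meets it. Within any one constraint, that lowest set lies in a single fibre by admissibility.

Conversely, suppose that repeatedly removing free subsets, starting from $W=V$, exhausts $V$. Giving the $k$th removed set the value $k$ then satisfies every $R_s$, by Lemma 2.4.

To find a free set, fix a fibre $F$. Let two members of $R_s$ have lowest sets $A,B\subseteq F$ on $W$. Move them so that their minima over $W$ coincide and they share no other value. Then (K3) applies. It produces the lowest set $A\cup B$ for min, $A\cap B$ for mi, and $A\mathbin\triangle B$ for mx, whenever this set is nonempty. So the free subsets of $F$ are the nonzero solutions of a system of Boolean constraints that are all dual Horn, all Horn, or all affine. Such a solution can be found in polynomial time by setting each variable to 1 in turn (Schaefer, 1978). □

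**Lemma 5.3** For $q=\mathrm{ll}$, Algorithm 4.7 is correct and can be run in polynomial time.

**Proof:** We maintain that no solution is lost and that the ends of every solution respect $\approx$. Lines 5 and 6 preserve this. Consider an arrival at line 8.

*Each $R^\circ$ is nonempty.* The constraint has a member $(s,y)$. For any other member $(s',x)$, (K2) with $r=s$ gives a member with starts $s$ whose ends distinguish all positions distinguished by $x$ or by $y$. Since lines 5 and 6 changed nothing, repeating this produces a member of $R^\circ$.

*Each $R^\sharp$ is preserved by ll.* The order type of $\mathrm{ll}(x,y)$ is unchanged when $y$ is translated, so the proviso in (K3) is immaterial and ll preserves $R^\circ$. Let $x,x'\in R^\sharp$ and $y\in R^\circ$. Both $u=\mathrm{lex}(x,x',y)$ and $u'=\mathrm{lex}(x',x,y)$ lie in $R^\circ$. Move $u$ so that $u_i\le0$ iff $x_i\le0$. Then $\mathrm{lex}(\mathrm{ll}(x,x'),y)$ has the order type of $\mathrm{ll}(u,u')\in R^\circ$.

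As ll also preserves $\ne$, lines 8 and 9 are polynomial by Proposition 2.3(1). Only finitely many relations can occur in them, because the arity is bounded.

Let $(s',x)$ be a solution. Put $\hat x=x$ if $\tau=\mathrm{lex}(x,y)$, and otherwise put $\hat x=\mathrm{lex}(x,\pm s)$ with the sign of $\tau$. For $y\in R^\circ$, (K2) gives $\mathrm{lex}(\hat x,y)\in R_s$. This vector respects $\approx$ by line 5 and distinguishes whatever $y$ does, so it lies in $R^\circ$. Thus $\hat x$ satisfies $J$. This justifies line 8, and also line 9, since equal entries of $\hat x$ are equal in $x$.

Suppose that the algorithm accepts. Combining solutions of $J$ by lex gives a solution $x$ of $J$ having only the equalities common to all of them. On each constraint its equalities are exactly those of $\approx$. Hence $x$ has the order type of $\mathrm{lex}(x,y)$ for $y\in R^\circ$, and $(s,x)$ is a solution.

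Every return to line 2 follows the deletion of an order type from a constraint or the joining of two classes of $\approx$. There are therefore only polynomially many rounds. □

## 6. Finding the Normaliser

Fix a finite $\Gamma$. Let $\Gamma^*$ consist of the relations with primitive positive definitions from $\Gamma$, $X^-<Y^-$ and $X^-=Y^-$. The *fibre relation* of $R$ is the point relation consisting of the vectors $t^+$ for those $t\in R$ whose starts are all equal. Let $\Delta$ be the set of fibre relations of members of $\Gamma^*$. It is closed under primitive positive definitions.

**Proposition 6.1** $M_s$-ISAT($\Gamma$) is NP-hard, even without disjunctions in $H$, if either of the following fails.

- **(C)** $R^-$ is ORD-Horn for every $R\in\Gamma^*$.
- **(F)** A constant operation preserves $\Delta$, or one of the eight operations preserves $\Delta$ and $\Delta$ is ordered or symmetric.

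**Proof:** Constraints from a finite subset of $\Gamma^*$ can be replaced by their definitions. For (C), apply Lemma 3.5. For (F), require all starts to be equal and apply Proposition 2.3(2). □

In this section and the next we assume (C) and (F), and show that $\Gamma$ lies in one of the classes.

An *endomorphism* is a unary operation on intervals that preserves $\Gamma^*$, and a *polymorphism* here means a binary one. An endomorphism $h$ acts on starts by a strictly increasing function $h_0$. Every move of a tuple is effected by an endomorphism. We regard normalisers as operations on all intervals, by taking $\varepsilon$ infinitesimal and embedding the resulting countable order in $\mathbb Q$. A normaliser that preserves $\Gamma$ is then an endomorphism.

In a countable $\omega$-categorical structure, every nonempty relation preserved by all operations that preserve the structure is primitively positively definable (Bodirsky and Nešetřil, 2006). This applies here, as there are finitely many order types of each length. Consequently, for all tuples $t,u$ of equal length,
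$$\mathrm{cl}(t,u)=\{f(t,u)\mid f\text{ a polymorphism}\}\in\Gamma^*. \tag{1}$$
The set $\mathrm{cl}(t,t)$ consists of the images of $t$ under endomorphisms.

We next use the method of canonical functions (Bodirsky and Pinsker, 2011). Call a function $p(a,b)$ with rational values *regular* on a set of pairs if it is constant there or orders the set by one of the keys $\pm a$, $\pm b$, $(\pm a,\pm b)$, $(\pm b,\pm a)$. The following is a standard fact of Ramsey theory (compare Fishburn and Graham, 1993).

**Lemma 6.2** For all $k,m$ there is an $N$ with the following properties. Any $k$ functions on the pairs $a<b$ from an $N$-element set are all regular on the pairs from some $m$-element subset. Any $k$ functions on an $N\times N$ grid are all regular on some $m\times m$ subgrid.

**Proof:** By Ramsey's theorem we may assume that the comparison of $p(a,b)$ with $p(a',b')$ depends only on the order type of the two pairs. Let $\alpha$ and $\beta$ be the signs of the change in $p$ when $a$ alone, or $b$ alone, is raised. For $a<a'$, passing through $(a,b')$ decides the comparison unless the two steps have opposite nonzero signs.

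If $\alpha=\beta$, this leaves one order type, in which one pair contains the other. If $\alpha=-\beta$, it leaves the case $b<b'$, which is an overlap or a chain of two overlaps. So one sign remains to be chosen. It is nonzero, since otherwise varying $b'$ would give $\beta=0$, and it determines which coordinate comes first in the key.

For grids, identify both sides with $\{1,\dots,N\}$ and use the lower and upper halves of a $2m$-element subset. □

**Lemma 6.3** Let $\mathcal P$ be a property of order types of tuples that is inherited when entries are deleted, permuted or repeated. If every tuple has an endomorphic image with $\mathcal P$, then some normaliser preserves $\Gamma$ and has only images with $\mathcal P$.

**Proof:** For each $N$, take an endomorphism $h$ that gives $\mathcal P$ to the tuple of all intervals with endpoints in $\{1,\dots,N\}$. By Ramsey's theorem there is a large subset of endpoints on which the order type of $h(t)$ is a function $\kappa$ of that of $t$. We call $\kappa$ the *behaviour* of $h$ there. Behaviours are determined by pairs of intervals, so one $\kappa$ occurs on arbitrarily large sets. It preserves $\Gamma$, and its images have $\mathcal P$.

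Compare $h(a,b)^+$ with $h_0(c)$ for $c>a$. Equality is possible only for $c=b$, since $h_0$ is injective. By Lemma 6.2 there are three cases.

1. The end precedes $h_0(c)$ for all $c>a$. The ends then have key $a$ or $(a,\pm b)$.
2. The end follows $h_0(c)$ for $c<b$ and precedes it for $c>b$. The ends then have key $b$ or $(b,\pm a)$, and $h(a,b)^+=h_0(b)$ is possible only with key $b$. These are the seven attached normalisers.
3. The end follows every $h_0(c)$. The ends are then constant or have any of the twelve keys.

In cases 1 and 3, applying $\kappa$ twice makes the sign of $b$ positive and gives a collapsing or detached normaliser. Thus $\kappa\circ\kappa$ is always a normaliser, and it is attached only if $\kappa$ is. □

Call $\nu$ *rigid* if, for every endomorphism $h$, the map $\nu h$ preserves the order type of every normal tuple.

**Proposition 6.4** Some normaliser $\nu$ preserves $\Gamma$ and satisfies one of the following.

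- (a) $\nu$ is collapsing.
- (b) $\nu$ is attached and rigid.
- (c) $\nu$ is detached and no constant operation preserves $\Delta$. If $\nu$ is shifting, all endomorphisms preserve equality of ends. If $\nu$ is tilting, it is rigid and $\Delta$ is ordered. If $\Delta$ is symmetric, then for $R\in\Gamma^*$ membership of $(s,x)$ in $\widehat R$ depends only on $s$ and the equalities in $x$ between linked positions.

**Proof:** Call a tuple *meet-free* if none of its ends is one of its starts, and *plain* if in addition its distinct intervals have distinct ends.

*Step 1: collapsing.* Suppose that an endomorphism identifies two distinct intervals, which must have the same start. Any two distinct intervals with a common start can be moved onto these two. By repetition, every tuple has an image in which equal starts imply equal ends, and Lemma 6.3 gives (a).

From now on, all endomorphisms are injective. For a pair $t$ in the relation $\mathsf s$, the fibre relation of $\mathrm{cl}(t,t)$ is then $<$ or $\ne$. So no constant preserves $\Delta$, and $\Delta$ is ordered or symmetric. In the first case all endomorphisms are increasing on the intervals with any given start. In the second case, by (1), endomorphisms can put finitely many intervals with a common start in any order.

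*Step 2: removing meets.* If $h(a,b)^+=h_0(b)$ always holds, then (b) holds with the identity. Otherwise take $h$ and $(a,b)$ for which it fails.

Call an entry of a tuple $t$ *touching* if its end is a start of $t$. If $t$ has a touching entry, move $t$ so that this entry is $(a,b)$. Now perturb, one value at a time, the ends that are not starts. By injectivity, only finitely many choices for a value make an entry with that end touching in $h(t)$. So we can arrange that $h(t)$ has fewer touching entries than $t$. By repetition and Lemma 6.3, a normaliser $\nu$ with meet-free images preserves $\Gamma$. It is not collapsing, so it never identifies distinct ends.

*Step 3: equal ends are always preserved.* In this case every endomorphism has the form $h(a,b)=(h_0(a),h_1(b))$, with $h_0(a)<h_1(b)$ whenever $a<b$. If the shifting normaliser preserves $\Gamma$, then (c) holds. Its last clause follows because, for symmetric $\Delta$, the function $h_1$ can reorder any finite set.

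Otherwise $\nu$ has new end $b\pm\varepsilon$. Suppose that an endomorphism $h$ with meet-free images has $h_1(b)>h_0(c)$ for some $b<c$. Any meet-free tuple in which an end precedes a start can be moved so that $h$ reduces the number of such pairs. Lemma 6.3 then gives a normaliser that puts all ends after all starts. Being injective and preserving equal ends, it is the shifting one, a contradiction.

Hence each $\nu h$ preserves all strict comparisons between starts and ends. By inserting a start between two ends, we see that it preserves their order too. This gives (b).

*Step 4: some $h$ separates two equal ends.* Move a meet-free tuple that is not plain so that two of its entries become two intervals whose equal ends are separated by $h$. Perturb the other end values one at a time so that entries with different ends have images with different ends. Again, injectivity excludes only finitely many choices. Then $\nu h$ increases the number of distinct ends. Thus every tuple has a plain image, and some normaliser with plain images preserves $\Gamma$. Steps 5 and 6 finish this case.

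*Step 5: $\Delta$ is symmetric.* Call a tuple *stable* if each of its endomorphic images can be mapped back to it by an endomorphism. This device comes from the theory of cores (Bodirsky, 2007; Mottet and Pinsker, 2021). Every tuple has a stable image, since there are finitely many order types of its length. Subtuples and images of stable tuples are stable. By Lemma 6.3 we may choose $\nu$ so that all normal tuples are plain and stable.

Let $(t,X)$ and $(t,Y)$ be normal, where $X^-=Y^-$ and neither $X$ nor $Y$ occurs in $t$. Perturbing ends, take many distinct copies $X_i$ of $X$ and $Y_i$ of $Y$ without changing the order types of these two tuples. Let $h$ make the ends of the $X_i$ and the $Y_i$ alternate. With enough copies, the closed segment between some two consecutive image ends contains no endpoint of $h(t)$. For these two, $h(t,X_i)$ and $h(t,Y_j)$ have the same order type. By stability, an endomorphism maps $(t,X)$ to $(t,Y)$.

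We can therefore relocate the ends of the distinct intervals of a normal tuple one at a time, provided that the tuple remains normal. If $\nu$ is stacking, we can in this way reorder each fibre arbitrarily. If it is attached or tilting, we can put the ends after all starts in any order. Then the stacking normaliser with new end $\Omega+a+\varepsilon b$ preserves $\Gamma$, and again each fibre can be reordered. In both cases (c) holds.

*Step 6: $\Delta$ is ordered.* If a stacking normaliser preserves $\Gamma$, then (c) holds, so assume that none does. Call two fibres *separated* if all ends of one precede all ends of the other. By Lemma 6.3,

$(*)$ some tuple has no plain image whose fibres are pairwise separated.

Suppose first that a tilting $\nu$ preserves $\Gamma$ but is not rigid. Then there are an endomorphism $h$ with normal images and a normal pair $X,Y$ such that $X^+<Y^+$ and $h(X)^+>h(Y)^+$. Necessarily $X^-\ne Y^-$.

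Given a normal tuple and two of its fibres, move their starts onto $\{X^-,Y^-\}$, all other starts below $X^+$, and all ends into $(X^+,Y^+)$. Since $h$ is increasing on intervals with a common start, it separates the two fibres. By Ramsey's theorem we can take the ends from a set on which, for any two starts $a,a'$ of the tuple, the comparison of $h(a,b)^+$ with $h(a',b')^+$ is the same for all $b<b'$. Fibres that were separated then remain so. Repetition contradicts $(*)$. Hence $\nu$ is rigid, and (c) holds.

In the remaining case every normaliser with plain images that preserves $\Gamma$ is attached. Let $\nu$ be one, and suppose that it is not rigid. As in Step 3, some endomorphism $h$ with plain images reverses a strict comparison between an end and a start. That is, there are $a<b$ and $c>a$ with $c\ne b$ such that $h(a,b)^+-h_0(c)$ and $b-c$ have opposite signs.

Some behaviour of $h$ occurs on arbitrarily large finite sets $W$ strictly between $b$ and $c$. By the end of the proof of Lemma 6.3 this behaviour is attached, so it preserves the order types of plain tuples.

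Move a plain tuple so that its least start is $a$ and all its other endpoints lie in $W\setminus\{\max W\}$. If $b<c$, then $h$ puts the ends of the first fibre above $h_0(c)$ and all other ends below it. If $c<b$, it does the opposite. Thus $h$ separates the first fibre from the others and preserves the order type of the rest.

Now use induction on the number of fibres: separate all fibres but the first, apply $\nu$, and then apply this step. This contradicts $(*)$, so (b) holds. □

## 7. Completeness of the List

Fix $\nu$ as in Proposition 6.4. If $\nu$ is collapsing, then $\Gamma\subseteq\mathcal K(\nu)$ by (C). Two observations serve for the other cases.

- **(O1)** A polymorphism acts on starts by a function $g$ on $\mathbb Q^2$. Any linear order on a finite subset of $\mathbb Q^2$ that extends the coordinatewise order is induced by such a $g$. Indeed, such an order describes a blend, so (1), (C) and Lemma 3.4 apply.
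- **(O2)** If $\nu$ is rigid and $t,u$ are normal tuples of the same order type, then $\nu f(t,u)$ has that order type for every polymorphism $f$. Indeed, $u=h(t)$ for a move $h$, and $X\mapsto f(X,h(X))$ is an endomorphism.

**Lemma 7.1** If $\nu$ is attached, then $\Gamma\subseteq\mathcal K(\nu)$.

**Proof:** Let $t,u\in R$ be normal, with endpoint vectors $x,y$, and let $z$ be a blend of $x$ and $y$. For small $\delta>0$, order the points $(x_k+e\delta,y_k+e\delta)$, where $e\in\{-1,0,1\}$, by the key $(z_k,e)$. This extends the coordinatewise order. By (O1) it is induced by the action $g$ on starts of some $\nu f$.

Suppose that position $k$ is an end. Compare the corresponding entries of $t$ and $u$ with very short intervals starting at $x_k-\delta$ and $y_k-\delta$, and then with ones starting at $x_k+\delta$ and $y_k+\delta$. By (O2), endpoint $k$ of $\nu f(t,u)$ lies strictly between $g(x_k-\delta,y_k-\delta)$ and $g(x_k+\delta,y_k+\delta)$. The same is clear when $k$ is a start. So all strict inequalities of $z$ hold in $\nu f(t,u)$.

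An equality of $z$ holds in both $t$ and $u$. It is retained if it concerns two starts or two identical intervals. Otherwise it is an instance of $\mathsf m$, or it follows from two instances of $\mathsf f$ with an auxiliary interval that starts earlier. The basic relation in question is then normal, so (O2) retains the equality.

Thus $z$ has the order type of the normal tuple $\nu f(t,u)\in R$, and Lemma 3.4 finishes the proof. □

For the rest of the section, $\nu$ is detached. We distinguish two cases.

- **Case L:** lex preserves $\Delta$. By Proposition 2.3(3), so does ll or its dual. Let $q$ be such an operation.
- **Case N:** lex does not preserve $\Delta$. Then min, mi, mx or one of their duals does. Let $q$ be such an operation.

In Case N, $\Delta$ is ordered. If it were symmetric, pp or its dual could be used to split any one block of equal entries of $x$ according to $y$, and repetition would give preservation by lex.

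Call an admissible pair *derivable* from two admissible pairs if, for every $R\in\Gamma^*$, it lies in $\widehat R$ whenever they do. Derivations can be composed, and they can be restricted to any list of positions.

Fix increasing bijections $\alpha:\mathbb Q\to\mathbb Q_{<0}$ and $\beta:\mathbb Q\to\mathbb Q_{>0}$, and put $\iota(a,x)=\nu(\alpha(a),\beta(x))$. For a polymorphism $f$, write
$$\nu f(\iota(a,x),\iota(b,y))=\big(g(a,b),\,p_{ab}(x,y)\big).$$
*Applying $f$* to admissible pairs $(s,x)$ and $(s',y)$ means forming the pair with entries $g(s_i,s'_i)$ and $p_{s_is'_i}(x_i,y_i)$. This pair is derivable from them. If $s=s'$, its starts have the order type of $s$. Observation (O1) still holds for $g$, and we also have the following.

- **(P1)** Each $p_{ab}$ preserves $\Delta$.
- **(P2)** For any binary operation preserving $\Delta$ and any finite subset of $\mathbb Q^2$, there is an $f$ for which $p_{00}$ orders the subset as that operation does.
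- **(P3)** If $\nu$ is shifting, then $p_{ab}=p_{00}$ for all $a,b$.
- **(P4)** If $\nu$ is tilting, $x<x'$ and $y<y'$, then $p_{ab}(x,y)<p_{a'b'}(x',y')$ for all $a,b,a',b'$.
- **(P5)** If two positions have equal starts and equal ends in both given pairs, they have equal ends in every derivable pair. For $\nu$ shifting, equal ends in both given pairs suffice.

Here (P1) follows from the definition of $\Delta$, and (P2) from considering the fibre relation of (1). In the shifting case, (1) puts $\mathsf f$, and hence $X^+=Y^+$, in $\Gamma^*$. This gives (P3), and since $\Gamma^*$ always contains equality it gives (P5). For (P4), insert in both arguments an interval with an intermediate end and a later start. Then apply (O2) to the resulting instances of $\mathsf o$ and $\mathsf d$.

**Definition 7.2 (Following)**
Let $\lhd$ be $<$ if $\Delta$ is ordered, and $\ne$ if it is symmetric. In a pair $(r,z)$, the vector $z$ *follows* $x$ if $x_i\lhd x_j$ implies $z_i\lhd z_j$ for all linked $i,j$. In Case N we also require that $x_i=x_j$ implies $z_i=z_j$, provided that $r_i=r_j$ or $\nu$ is shifting. Following *on* a set of positions is defined by restriction. □

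Following is transitive. Moreover, if $p_{ab}$ is regular on a sufficiently large grid, then it *follows one of its arguments* there: on a single fibre, either $p_{ab}(x,y)$ always follows $x$, or it always follows $y$.

To see this, use (P1). For symmetric $\Delta$, the function is not constant, which suffices. For ordered $\Delta$, its key is $x$, $y$, $(x,\pm y)$ or $(y,\pm x)$. In Case N the lexicographic keys are impossible once the grid is as large as the arity of some relation in $\Delta$ not preserved by lex. For the negative signs, note that $\mathrm{lex}(x,-\mathrm{lex}(x,-y))$ has the order type of $\mathrm{lex}(x,y)$. So in Case N the function orders the grid as a projection does.

Arguments about which input of a polymorphism dominates its output are used for products by Bodirsky et al. (2024). Here the dominating input may vary with the fibre, and the next two lemmas bring this under control.

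**Lemma 7.3** Let $\nu$ be stacking and let $F$ be a fibre of $s$. From $(s,x)$ and $(s,y)$ one can derive a pair $(s,z)$ in which $z$ follows $y$ on $F$ and follows $x$ on all other fibres.

**Proof:** Move $s$ so that it is 0 on $F$. There is a large grid on which $q$ follows its first argument, and another on which it follows its second. By (P2), choose $f$ such that $p_{00}$ orders both as $q$ does. For every other value $a$ of $s$, choose a large grid on which $p_{aa}$ is regular.

The ends in different fibres can be moved independently. Let $\phi$ be the operation on end vectors that moves each fibre into its grid and then applies $f$, using the first grid for $F$. Define $\psi$ in the same way, using the second grid for $F$. Put
$$z=\psi(\phi(x,y),\phi(y,x)).$$
On $F$, this follows $\phi(y,x)$, which follows $y$. On any other fibre, $\phi$ and $\psi$ follow the same argument, and whichever it is, $z$ follows $x$. □

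**Lemma 7.4** Let $r$ be a blend of $s$ and $s'$. From admissible $(s,x)$ and $(s',y)$ one can derive a pair $(r,z)$ in which $z$ follows $x$.

**Proof:** Fix a fibre $F$ of $r$, and translate $s$ and $s'$ so that both are 0 on $F$. For small $\delta>0$, put
$$P=\{(s_i,s'_i)\}_i,\qquad P'=\{(\delta s'_i,\delta s_i)\}_i.$$
These sets share only the origin. Order each of them by $r$, and order their union by substituting $P'$ for the origin in $P$. This extends the coordinatewise order, because a nonzero point of $P$ that is coordinatewise above or below a point of $P'$ stands in the same relation to the origin.

By (O1), choose $f$ inducing this order. Choose a large grid $A\times B$ on which every $p_{ab}$ with $(a,b)\in P\cup P'$ is regular. If $p_{00}$ follows its first argument there, apply $f$ to $(s,x)$ and $(s',y)$. Otherwise apply it to $(\delta s',y)$ and $(\delta s,x)$. In each case, first move the ends of the first pair into $A$ and those of the second into $B$. We obtain $(r,z)$ with $z$ following $x$ on $F$.

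If $\nu$ is shifting, then $z$ follows $x$ everywhere by (P3). If it is stacking, do this for every $F$ and combine the results by Lemma 7.3.

If $\nu$ is tilting, place the ends only at every third point of $A$ and $B$, avoiding their extreme points. Suppose that $p_{00}$ follows its first argument, the other case being symmetric. Let $\xi<\xi'$ be available points of $A$, and $\eta,\eta'$ available points of $B$. Choose $\xi<\xi_1<\xi_2<\xi'$ in $A$. By (P4),
$$p_{ab}(\xi,\eta)<p_{00}(\xi_1,\max B)<p_{00}(\xi_2,\min B)<p_{a'b'}(\xi',\eta').$$
So $z$ retains all strict inequalities of $x$. In Case N this also shows that each of the regular functions $p_{ab}$ orders the grid as the first projection does, which gives the required equalities. □

**Corollary 7.5** Let $r$ be a blend of $s$ and $s'$, and let $(r',w)$ be derivable from $(s,x)$ and $(s',y)$. Then so is some $(r,z)$ in which $z$ follows $w$.

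**Proof:** Lemma 7.4 gives a derivable pair $(r,z_0)$. Since $\Gamma^*$ contains equality of starts, $r'$ satisfies all equalities of $r$. Hence $r$ is a blend of $r'$ and $r$. Apply Lemma 7.4 to $(r',w)$ and $(r,z_0)$. □

**Lemma 7.6** If $\nu$ is shifting or stacking, then $\Gamma\subseteq\mathcal K(\nu,q,\tau)$, with $\tau$ as in Table 2.

**Proof:** Let $q'$ be $q$ or, in Case L, lex. We show that $(r,q'(x,y))$ is derivable from $(s,x)$ and $(s',y)$ for every blend $r$.

For a fibre $F$ of $r$, translate $s$ and $s'$ so that they are 0 on $F$. By (P2) we can derive a pair whose ends are ordered as $q'(x,y)$ on $F$, and everywhere if $\nu$ is shifting. Apply Corollary 7.5, and in the stacking case combine the fibres by Lemma 7.3. This gives $(r,z)$ with $z$ following $q'(x,y)$.

Equalities of $q'(x,y)$ between linked positions also hold in $z$. In Case N this is part of following. In Case L it follows from (P5), because $q'$ is injective. So on linked positions $z$ and $q'(x,y)$ have the same comparisons if $\Delta$ is ordered, and the same equalities if it is symmetric. By Proposition 6.4(c), this proves the claim.

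Taking $s=s'=r$ gives (K3). Taking $q'=\mathrm{lex}$ gives (K2) in Case L. In Case N, (K2) is Lemma 7.4. □

It remains to treat the tilting normalisers, for which $\Delta$ is ordered. Negating all end vectors leaves (O1) and (P1)–(P5) intact, so we may assume that $q$ is min, mi, mx or ll.

**Lemma 7.7** Let $\nu$ be tilting, let $q'$ be $q$ or, in Case L, lex, and let $G\subseteq\mathbb Q^2$ be finite. There is an $f$ such that $p_{00}$ orders $G$ as $q'$ does, and such that $p_{ab}(x,y)<p_{a'b'}(x',y')$ for all $a,b,a',b'$ and all $(x,y),(x',y')\in G$ satisfying

- $x<x'$, if $q'=\mathrm{lex}$;
- $\min(x,y)<\min(x',y')$, if $q'\in\{\min,\mathrm{mi},\mathrm{mx}\}$;
- $\mathrm{pp}(x,y)<\mathrm{pp}(x',y')$ and $x,x'\ne0$, if $q'=\mathrm{ll}$.

**Proof:** In each case $q'(x+\delta,y+\delta)<q'(x'-\delta,y'-\delta)$ for small $\delta>0$. Add these points to $G$, and apply (P2) and then (P4). □

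**Lemma 7.8** If $\nu$ is tilting, then for one of the choices of $\tau$ in Table 2, (K2) holds for all $R\in\Gamma^*$.

**Proof:** We first show that, from $(s,x)$ and $(s',y)$ and for any blend $r$, one can derive $(r,z)$ such that $z$ follows $x$ and
$$\text{whenever }x_i=x_j:\qquad z_i=z_j\iff\begin{cases}s'_i=s'_j&\text{in Case N,}\\ y_i=y_j&\text{in Case L.}\end{cases}\tag{2}$$
In Case N this follows from Lemma 7.4 and admissibility.

In Case L, take $(r,z)$ following $x$ and $(r,z')$ following $y$. Move one fibre of $r$ to 0, and apply to these two pairs the polymorphism of Lemma 7.7 for lex. The new end vector follows $z$ and is ordered as $\mathrm{lex}(z,z')$ on that fibre. Do this for each fibre in turn. Then $y_i\ne y_j$ implies $z_i\ne z_j$, and (P5) gives the other direction of (2).

Next we make the breaking of ties uniform. Let $X$ range over the images under $\iota$ of a large grid, and $Y$ over those of a much larger grid. Take the pairs $(X,Y)$ as positions, with entries $(X^-,X^+)$ in the first given pair and $(Y^-,Y^+)$ in the second. Derive $(r,z)$ as above, with $r=\mathrm{lex}(s,s')$.

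By Lemma 6.2, shrink the second grid so that $z$ is regular on it for each $X$. Colour $X$ by the resulting key, and shrink the first grid to a monochromatic one. One key $\kappa$ occurs in this way for arbitrarily large grids. Any two admissible pairs are represented by some list of positions in large enough grids. Hence
$$\big(\mathrm{lex}(s,s'),\ \mathrm{lex}(x,\kappa(s',y))\big)\tag{3}$$
is always derivable from $(s,x)$ and $(s',y)$.

By (2), $\kappa$ is $\pm s'$ in Case N. In Case L it is $(\pm s',\pm y)$ or $(\pm y,\pm s')$, and on admissible pairs the latter is equivalent to $\pm y$. If $y$ has a negative sign, apply (3) again, with $(s,x)$ as the first pair and its previous output as the second. This makes the sign of $y$ positive.

Where $x$ is constant, so is $s$, and there every blend $r$ is ordered as $s'$. The end vector of (3) is therefore $\tau(x,r,y)$ for a fixed $\tau$ from Table 2.

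Finally, Corollary 7.5 gives $(r,z)$ with $z$ following $\tau(x,r,y)$, for any blend $r$. The equalities of $\tau(x,r,y)$ hold in $z$, by Definition 7.2 in Case N and by (P5) in Case L. So the two vectors have the same order type. □

**Lemma 7.9** If $\nu$ is tilting, then (K3) holds for all $R\in\Gamma^*$.

**Proof:** Let $x,y\in R_s$.

In Case L, Lemma 7.8 with $r=s$ puts $x'=\mathrm{lex}(x,y)$ and $y'=\mathrm{lex}(y,x)$ in $R_s$. Move $x'$ so that it is negative where $x\le0$ and positive elsewhere. Then $\mathrm{pp}(x',y')$ has the order type of $\mathrm{ll}(x,y)$. Lemma 7.7 for ll yields a derivable member of $R_s$ with all its strict inequalities, and (P5) supplies its equalities.

In Case N we first show that pp preserves $R_s$. Take large finite sets $A_1<B<A_2$, and take $f$ from Lemma 7.7 for $q$ and $G=(A_1\cup A_2)\times B$. Shrink the sets so that, for each value $a$ of $s$, the function $p_{aa}$ is regular on $A_1\times B$ and on $A_2\times B$. It orders each grid as a projection does. Since it respects the strict inequalities of min, this is the first projection on $A_1\times B$ and the second on $A_2\times B$.

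Move the nonpositive entries of $x$ into $A_1$, its other entries into $A_2$, and $y$ into $B$. Applying $f$ gives all strict inequalities of the original $\mathrm{pp}(x,y)$. It gives the equalities too, since each of them lies within a fibre.

Now let $x,y$ satisfy the proviso of (K3), and put $w=q(x,y)$. For a value $c$ of $w$, let $S=\{i\mid w_i=c\}$ and $W=\{i\mid w_i\ge c\}$. By admissibility and the proviso, positions with the same value of $\min(x,y)$ lie in one fibre. So $S$ lies in a fibre $F$, and $\min(x,y)$ is strictly larger on $W\setminus F$ than on $S$.

Move $F$ to 0 and apply the polymorphism of Lemma 7.7 for $q$. The result is a member of $R_s$ whose lowest set on $W$ is $S$. Lemma 2.4 now gives $w\in R_s$. □

Thus (C) and (F) imply that $\Gamma$ lies in one of the 79 classes. Together with Proposition 6.1 and Section 5, this proves the dichotomy in Theorem 4.4.

## 8. Maximality of the Tractable Classes

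**Proposition 8.1** None of the 79 classes contains another.

**Proof:** Suppose that $\mathcal K\subseteq\mathcal K'$. We show that their parameters agree. In this proof a tuple stands for its order type.

*The normalisers agree.* Let $w$ be normal for $\nu$. Any relation $R$ with $w\in R$ and $\nu(R)=\{w\}$ belongs to $\mathcal K$, since its normal part is a single order type.

Apply this to $R=\{t,\nu(t)\}$, where $t$ lists all intervals with endpoints in $\{1,2,3,4\}$. Since $\nu'$ preserves $R$ and all basic relations occur in $t$, either $\nu'=\nu$ or $\nu'$ is the identity.

Suppose that $\nu'$ is the identity and $\nu$ is not. Then the images of $\nu$ are meet-free, and $\nu$ treats $\mathsf m$ as it treats some $c\in\{\prec,\mathsf o\}$. Let $t_1$ and $t_2$ each consist of three pairs of intervals placed one after another, with relations $(\mathsf m,\mathsf m,c)$ and $(\mathsf m,c,\mathsf m)$, respectively. Then $\{t_1,t_2,\nu(t_1)\}\in\mathcal K$. A blend of $t_1$ and $t_2$ has relations $(\mathsf m,c,c)$, so this relation is not ORD-Horn and is not in $\mathcal K'$. Hence $\nu=\nu'$, and we may assume that it is detached.

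*The operations agree.* If $q$ preserves a point relation $T$, then "all starts are equal and the ends satisfy $T$" lies in $\mathcal K$. So $q'$ preserves $T$ as well. The following relations, familiar from the work of Bodirsky and Kára, now force $q=q'$.

The relation $x>\min(y,z)$ is preserved by min, mi, mx and ll. It is preserved by none of their duals, each of which can produce $x<y<z$ from suitably moved copies of $(1,0,2)$ and $(1,2,0)$. By duality, it remains to distinguish min, mi, mx and ll from each other.

| Relation | Preserved by | Not preserved by |
|---|---|---|
| $x=\min(y,z)$ | min | mi, mx, ll |
| the minimum of $x,y,z$ is attained exactly twice | mx | min, mi, ll |
| $x\ne y$ | mi, ll | min, mx |
| $x\ge y\vee x>z$ | mi | ll |
| $x\ne y\vee u\ne v$ | ll | mi |

For the first three rows, note that the lowest sets, together with the empty set, must be closed under union for min, under symmetric difference for mx, and under intersection for mi and ll. For the fourth, apply lex to $(0,0,1)$ and $(1,2,0)$. For the fifth, apply pp to $(0,0,1,2)$ and $(0,1,2,2)$.

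*The choices of $\tau$ agree.* Only tilting normalisers leave a choice. For $\theta=\pm1$, let $R_\theta$ consist of the normal pairs satisfying
$$X=Y\ \vee\ (\theta X^-<\theta Y^-\wedge X^+<Y^+).$$
Conditions (K1) and (K3) hold. In (K2), the only case that can fail has the first input satisfying $X=Y$ and the second satisfying the other disjunct. It fails exactly when $\tau$ uses $-\theta r$.

This leaves only the possibility that $\tau=\mathrm{lex}(x,\theta r,y)$ and $\tau'=\mathrm{lex}(x,y)$. For $q=\mathrm{ll}$, take the normal triples with $Z^->\max(X^-,Y^-)$ and
$$X=Y\ \vee\ \big(\theta X^-<\theta Y^-\wedge Y^+>\min(X^+,Z^+)\big).$$
This relation satisfies (K2) for $\tau$ by the same check. It satisfies (K3) because the starts determine which disjunct holds. But lex applied to the end vectors $(0,0,1)$ and $(2,1,0)$ gives $Y^+<X^+<Z^+$, so the relation is not in $\mathcal K'$. For the dual of ll, replace the last inequality by $X^+<\max(Y^+,Z^+)$ and use $(1,1,0)$ and $(1,0,2)$. □

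A set of relations contained in none of the classes has a finite subset with the same property. So if P $\ne$ NP, every tractable set lies in one of the classes, and by Proposition 8.1 each class is maximal. This completes the proof of Theorem 4.4.

## 9. Discussion

The algorithm of Drakengren and Jonsson makes two tests, one on the starts and one on the ends of intervals that start together. Conditions (C) and (F) correspond to these tests, and unless P = NP they characterise tractability in every arity. The algorithm has more to do in higher arities, since ends in different fibres can constrain each other, and equalities between ends can force new equalities between starts.

Maximality here refers to the problem with metric time. We do not claim that the classes are maximal for the purely qualitative problem. Also, Lemma 3.5 uses linear relations with several variables. If $H$ is limited to bounds on differences of starts, further classes may be tractable, and we have not classified that case. Nor have we treated constraints on lengths in higher arities.

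## 10. Conclusions

For every finite set of qualitative interval relations, satisfiability with Horn DLRs on starting points is polynomial or NP-complete, and the same holds for ending points. In each case the boundary is described by 79 explicit classes with decidable membership. The eight algebras of Drakengren and Jonsson are binary parts of classes on these two lists.
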